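\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of Linz's theorem on $L$-systems\\ and the Lov\'asz number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For integers $n>k>0$ and a set $L\subset[0,k-1]$, the generalized Johnson graph $G(n,k,L)$ has the $k$-subsets of $[n]$ as vertices, and its independent sets are the families whose pairwise intersection sizes lie in $L$. Linz determined the Lov\'asz number of this graph up to an error $O(n^{|L|-1})$, for fixed $k$ and $L$.

We give a short proof of his theorem, with the same leading constant and error term. We rescale the eigenvalues of the Johnson scheme so that the relevant linear system becomes triangular in the limit, where the all-ones vector solves it by the binomial theorem. For $n$ sufficiently large in terms of $k$, the argument also gives the exact Lov\'asz number as a ratio of two determinants, and shows that it equals Delsarte's linear programming bound.
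\end{abstract}

\section{Introduction}
We write $[a,b]$ for the set of integers $x$ with $a\le x\le b$, which is empty if $b<a$. We put $[n]=[1,n]$ and let $\binom{[n]}{k}$ denote the collection of its $k$-element subsets. Given $L\subset[0,k-1]$, a subfamily of $\binom{[n]}{k}$ is called an \emph{$L$-system} if any two of its members meet in a set whose size belongs to $L$. We put $L^C=[0,k-1]\setminus L$.

\begin{definition}
For $n>k>0$ and $L\subset[0,k-1]$, the \emph{generalized Johnson graph} $G(n,k,L)$ has vertex set $\binom{[n]}{k}$, and two vertices $F,F'$ are adjacent when $|F\cap F'|\in L^C$.
\end{definition}

Thus the largest $L$-system has size $\alpha(G(n,k,L))$. Lov\'asz~\cite{L} introduced a semidefinite relaxation $\vartheta(G)$ of the independence number and showed that $\alpha(G)\le c(G)\le\vartheta(G)$, where $c(G)$ is the Shannon capacity. For $L=[t,k-1]$ this relaxation recovers the Erd\H{o}s--Ko--Rado bound $\binom{n-t}{k-t}$, as shown by Schrijver~\cite{Sch81} for large $n$ and by Wilson~\cite{W} for $n\ge(t+1)(k-t+1)$.

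Linz~\cite{Linz} found the asymptotics of $\vartheta(G(n,k,L))$ for every $L$. Following him, we call a maximal interval of integers contained in a set a \emph{full run} of that set. Empty products are equal to $1$.

\begin{theorem}[Linz {\cite[Theorem 1.2]{Linz}}]\label{thm:main}
Let $k>0$, let $L=\{\ell_1<\dots<\ell_s\}\subset[0,k-1]$, and let $m_1,\dots,m_b$ be the lengths of the full runs of $L$. Put
\[
\gamma=\prod_{i=1}^b m_i!\cdot
\frac{\binom{k}{k-\ell_1}\binom{k-\ell_1-1}{k-\ell_2}\cdots\binom{k-\ell_{s-1}-1}{k-\ell_s}}{\prod_{i=1}^s(\ell_i+1)(k-\ell_i)}.
\]
There is a constant $C=C(k,L)$ such that, for all $n>k$,
\[
\bigl|\vartheta(G(n,k,L))-\gamma n^s\bigr|\le Cn^{s-1}.
\]
In particular, $\vartheta(G(n,k,L))=\Theta(n^{|L|})$ for fixed $k$ and $L$.
\end{theorem}

The proof in~\cite{Linz}, which is the only earlier proof we know of, constructs a feasible point of a linear program due to Schrijver~\cite{Sch79}. Most of its length goes into extracting the leading terms of an $s\times s$ determinant and of $s$ cofactors from their Leibniz expansions. The upper bound then requires an identity relating the constants for $L$ and $L^C$.

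The purpose of this paper is to prove Theorem~\ref{thm:main} without these computations. We attach one weight to each $\ell\in[0,k-1]$, chosen so that the rescaled equations tend to a triangular system whose rows are rows of Pascal's triangle with alternating signs. The constant $\gamma$ is read off from the product of the weights. The only external result we use in this proof is Delsarte's formula for the eigenvalues of the Johnson scheme,
\begin{equation}\label{eqn:P}
P(u,x)=\sum_{j=0}^{k-x}(-1)^j\binom uj\binom{k-u}{k-x-j}\binom{n-k-u}{k-x-j},\qquad u,x\in[0,k].
\end{equation}

Several ingredients come from earlier work. From~\cite{Linz} we take the idea that the eigenspaces with indices $\ell_i+1$ are the critical ones, and the use of $L^C$ for the upper bound. Linz points to related arguments for particular sets $L$ in \cite{Sch81} and~\cite{BC}. The leading terms of \eqref{eqn:P} appear in \cite[Claim 2.7]{Linz} and \cite[Proposition 3.12]{BCIM}. For $L=[0,t-1]$ the matrix we construct is the identity plus Wilson's matrix~\cite{W}; see Tanaka~\cite{T} for a general theory of that case. Our duality step is the argument behind Delsarte's clique--coclique bound and its equality case~\cite{Del}. What we add is the rescaling, together with the choice to make all the critical eigenvalues exactly zero.

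This last choice makes our solution optimal. It therefore gives the exact value for large $n$, which Linz asked for at the end of \cite[Section 2]{Linz} and found when $|L|\in\{1,k-1\}$. Below, $\sigma$ denotes Schrijver's variant of $\vartheta$, which for these graphs is Delsarte's linear programming bound~\cite{Sch79}.

\begin{theorem}\label{thm:exact}
Let $k$ and $L$ be as in Theorem~\ref{thm:main}, and put $\ell_0=-1$ and $\ell_{s+1}=k$. If $n$ is sufficiently large in terms of $k$, then
\[
\vartheta(G(n,k,L))=\sigma(G(n,k,L))
=(-1)^s\,\frac{\det\bigl(P(\ell_{i-1}+1,\ell_j)\bigr)_{i,j=1}^{s+1}}{\det\bigl(P(\ell_i+1,\ell_j)\bigr)_{i,j=1}^{s}}.
\]
\end{theorem}

It was shown in~\cite{Linz} that $\sigma$ and $\vartheta$ have the same leading term. They need not be equal for small $n$: for $L^C=\{1\}$, $k\ge3$ and $3k-3\le n<k^2-k+1$, Linz~\cite{Linz26} proved that $\sigma<\vartheta$.

We prove both theorems in Section 2. Section 3 recalls how Theorem~\ref{thm:main} yields Linz's graphs with a large gap between $c$ and $\vartheta$.

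\section{The Lov\'asz number of generalized Johnson graphs}

\subsection{Background on the Johnson scheme}

Let $J$ denote the all-ones matrix.

\begin{definition}[Lov\'asz number]
A real symmetric matrix $B$ indexed by the vertices of a graph $G$ is \emph{feasible} if it is positive semidefinite, has trace $1$, and has $B_{vw}=0$ for every edge $vw$. The \emph{Lov\'asz number} $\vartheta(G)$ is the maximum of $\tr(BJ)$ over all feasible $B$. The number $\sigma(G)$ is the same maximum over feasible $B$ with nonnegative entries.
\end{definition}

Put $N=\binom nk$. For $x\in[0,k]$, let $A_x$ be the $N\times N$ matrix whose $(F,F')$-entry is $1$ if $|F\cap F'|=x$ and $0$ otherwise. In particular, $A_k=I$.

\begin{theorem}[Delsarte {\cite[Section 4.2]{Del}}]\label{thm:del}
For $n\ge2k$ there is an orthogonal decomposition $\mathbb R^N=V_0\oplus\dots\oplus V_k$, with $V_0$ the space of constant vectors, such that $A_x$ acts on $V_u$ as multiplication by $P(u,x)$.
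\end{theorem}

From now on $k$ and $L$ are fixed, and implied constants depend only on them. The summand of highest degree in $n$ in \eqref{eqn:P} is the first nonzero one, namely the one with $j=\max(0,u-x)$. It equals $(-1)^{u-x}\binom ux\binom{n-k-u}{k-u}$ if $x\le u$, and $\binom{k-u}{k-x}\binom{n-k-u}{k-x}$ if $x\ge u$. Hence
\begin{equation}\label{eqn:lead}
\frac{(k-u)!}{n^{k-u}}\,P(u,x)=\frac{1+O(1/n)}{|u-x|!}\cdot
\begin{cases}
\displaystyle(-1)^{u-x}\prod_{\ell=x}^{u-1}(\ell+1), & x\le u,\\[3ex]
\displaystyle\prod_{\ell=u}^{x-1}\frac{(k-\ell)^2}{n}, & x\ge u.
\end{cases}
\end{equation}

\subsection{Constructing an optimal solution}

The full runs of $L$ and of $L^C$ partition $[0,k-1]$. Let $r_\ell$ be the position of $\ell$ in its own run, counted from $1$. We have $\prod_{\ell\in L}r_\ell=\prod_i m_i!$. Also, with $\ell_0=-1$ and $\ell_{s+1}=k$, the product of $(k-\ell)/r_\ell$ over $\ell_{i-1}<\ell<\ell_i$ is $\binom{k-\ell_{i-1}-1}{k-\ell_i}$, which is $1$ for $i=s+1$. So the constant in Theorem~\ref{thm:main} is
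\begin{equation}\label{eqn:gamma}
\gamma=\prod_{\ell\in L}\frac{r_\ell}{(\ell+1)(k-\ell)}\prod_{\ell\in L^C}\frac{k-\ell}{r_\ell}.
\end{equation}

\begin{lemma}\label{lem:M}
For all sufficiently large $n$ there is a matrix $M=I+\sum_{\ell\in L}f_\ell A_\ell$, with every $f_\ell>0$, whose eigenvalues $\lambda_u$ on the spaces $V_u$ are nonnegative and satisfy
\[
\lambda_0=\gamma n^s+O(n^{s-1}),\qquad\qquad \lambda_{\ell+1}=0\quad\text{for all }\ell\in L.
\]
\end{lemma}

\begin{proof}
Define positive weights $g_0,\dots,g_k$ by $g_0=1$ and
\[
\frac{g_{\ell+1}}{g_\ell}=
\begin{cases}
(\ell+1)/r_\ell, & \ell\in L,\\
n\,r_\ell/(k-\ell)^2, & \ell\in L^C.
\end{cases}
\]
Let $R$ be the matrix with rows $u\in[0,k]$, columns $x\in L\cup\{k\}$, and entries
\[
R(u,x)=\frac{g_x}{g_u}\cdot\frac{(k-u)!}{n^{k-u}}\,P(u,x).
\]
We multiply \eqref{eqn:lead} by $g_x/g_u$, one factor at a time. For $x\le u$, the factor $\ell+1$ becomes $r_\ell$ if $\ell\in L$, and $O(1/n)$ otherwise. For $x\ge u$, the factor $(k-\ell)^2/n$ becomes $r_\ell$ if $\ell\in L^C$, and $O(1/n)$ otherwise. Therefore $R=T+O(1/n)$, where $T$ does not depend on $n$ and is given by
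\[
T(u,x)=
\begin{cases}
(-1)^{u-x}\,r_x\cdots r_{u-1}/(u-x)!, & x<u\text{ and }[x,u-1]\subset L,\\
r_u\cdots r_{x-1}/(x-u)!, & x\ge u\text{ and }[u,x-1]\subset L^C,\\
0, & \text{otherwise.}
\end{cases}
\]
Let $u^+$ be the least element of $L\cup\{k\}$ that is at least $u$. The nonzero entries in row $u$ of $T$ are as follows.
\begin{itemize}
\item Among the columns $x\ge u$, only $x=u^+$ has a nonzero entry, and that entry is positive. It equals $1$ if $u=0$ or $u-1\in L$, since then $[u,u^+-1]$ is empty or a full run of $L^C$.
\item Among the columns $x<u$, there are no nonzero entries unless $u-1\in L$. In that case, with $r=r_{u-1}\ge1$, they are $T(u,u-j)=(-1)^j\binom rj$ for $1\le j\le r$, so the whole row sums to $(1-1)^r=0$.
\end{itemize}

Now keep only the rows in $U=\{0,\ell_1+1,\dots,\ell_s+1\}$, obtaining square matrices $R_U$ and $T_U$. For these rows $u^+$ takes the values $\ell_1,\dots,\ell_s,k$, in this order. Thus $T_U$ is lower triangular with ones on the diagonal, and $T_U\mathbf 1=(1,0,\dots,0)^{\top}$. It follows that for large $n$ the matrix $R_U$ is invertible, with $R_U^{-1}=T_U^{-1}+O(1/n)$. Hence the solution of
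\[
R_U\,y=(1,0,\dots,0)^{\top}
\]
satisfies $y=\mathbf 1+O(1/n)$. For each remaining row $u\notin U$ we get $(Ry)_u=T(u,u^+)+O(1/n)>0$.

Take
\[
M=\frac1{g_ky_k}\sum_{x\in L\cup\{k\}}g_xy_xA_x,
\qquad\text{so that}\qquad
\lambda_u=\frac{g_u\,n^{k-u}}{g_ky_k\,(k-u)!}\,(Ry)_u
\]
by Theorem~\ref{thm:del}. The coefficients of $M$ are positive, every $\lambda_u$ is nonnegative, and $\lambda_{\ell+1}=0$ for $\ell\in L$. Finally, using $k!=\prod_{\ell=0}^{k-1}(k-\ell)$ and \eqref{eqn:gamma},
\[
\lambda_0=\frac{n^k}{k!\,g_ky_k}
=\frac{n^k}{k!\,y_k}\prod_{\ell\in L}\frac{r_\ell}{\ell+1}\prod_{\ell\in L^C}\frac{(k-\ell)^2}{n\,r_\ell}
=\frac{\gamma n^s}{y_k}=\gamma n^s+O(n^{s-1}).\qedhere
\]
\end{proof}

For example, if $k=6$ and $L=\{1,2,5\}$, then $U=\{0,2,3,6\}$, the columns are $1,2,5,6$, and
\[
T_U=\begin{pmatrix}1&0&0&0\\-1&1&0&0\\1&-2&1&0\\0&0&-1&1\end{pmatrix}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
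We may assume that $n$ is large, since finitely many values of $n$ can be absorbed into $C$. Let $M$ and $M'$ be the matrices given by Lemma~\ref{lem:M} for $L$ and $L^C$, with eigenvalues $\lambda_u$ and $\lambda_u'$. The matrix $Z=M'-(\lambda_0'/N)J$ has eigenvalue $0$ on $V_0$ and $\lambda_u'$ on $V_u$ for $u\ge1$, so it is positive semidefinite.

Let $B$ be feasible for $G(n,k,L)$. The matrix $M'$ has unit diagonal, and its other nonzero entries lie on edges, where $B$ vanishes. Hence $\tr(BM')=\tr B=1$, and
\[
0\le\tr(BZ)=1-\frac{\lambda_0'}{N}\tr(BJ).
\]
The matrix $B=M/N$ is feasible, and it gives equality because $MZ=0$. Indeed, $M$ vanishes on $V_{\ell+1}$ for $\ell\in L$, while $Z$ vanishes on $V_0$ and on $V_{\ell+1}$ for $\ell\in L^C$. Since $\lambda_0'>0$, the matrix $M/N$ is optimal, and
\[
\vartheta(G(n,k,L))=\tr(MJ)/N=\lambda_0=\gamma n^s+O(n^{s-1}).\qedhere
\]
\end{proof}

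\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The optimal matrix $M/N$ has nonnegative entries, so $\sigma=\vartheta=\lambda_0$. Put $f_k=1$. The vector $(f_{\ell_1},\dots,f_{\ell_s},f_k)^\top$ is mapped to $(\lambda_0,0,\dots,0)^\top$ by the matrix $\bigl(P(\ell_{i-1}+1,\ell_j)\bigr)_{i,j=1}^{s+1}$. This matrix is invertible, being $R_U$ with its rows and columns rescaled. Cramer's rule for the last coordinate gives
\[
1=(-1)^s\lambda_0\,\frac{\det\bigl(P(\ell_i+1,\ell_j)\bigr)_{i,j=1}^{s}}{\det\bigl(P(\ell_{i-1}+1,\ell_j)\bigr)_{i,j=1}^{s+1}}.
\]
In particular the numerator is nonzero, and the formula follows. There are finitely many sets $L$ for each $k$, so the threshold for $n$ can be taken to depend on $k$ alone.
\end{proof}

\section{Large gaps between the Shannon capacity and the Lov\'asz number}

For completeness we include the application from \cite[Section 4]{Linz}, which rests on a construction of Frankl and Wilson~\cite{FW}. Nothing in this section is new.

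\begin{theorem}[Haemers~\cite{H}]\label{thm:haemers}
Let $X$ be a matrix over a field, indexed by the vertices of a graph $G$. If the diagonal entries of $X$ are nonzero and $X_{vw}=0$ for all distinct nonadjacent $v,w$, then $c(G)\le\operatorname{rank}X$.
\end{theorem}

\begin{theorem}[Linz {\cite[Theorem 1.6]{Linz}}]
For each $\epsilon>0$ there is an explicit infinite family of graphs $G$ for which $\vartheta(G)/\alpha(G)$, $\vartheta(G)/c(G)$ and $\chi(G)/\vartheta(G^c)$ are all $\Omega(N^{1-\epsilon})$, where $N=|V(G)|$.
\end{theorem}

\begin{proof}
Fix a power $q$ of a prime $p$ with $2/(q+1)\le\epsilon$. Let $k=q^2-1$, let $L$ consist of the $\ell\in[0,k-1]$ with $\ell\not\equiv-1\pmod q$, and let $G=G(n,k,L)$. Then $G^c=G(n,k,L^C)$, and Theorem~\ref{thm:main} gives $\vartheta(G)=\Theta(n^{q^2-q})$ and $\vartheta(G^c)=\Theta(n^{q-1})$.

By Lucas' theorem, $\binom x{q-1}$ is nonzero modulo $p$ exactly when $x\equiv-1\pmod q$. So Theorem~\ref{thm:haemers} applies to the matrix $X_{FF'}=\binom{|F\cap F'|}{q-1}$ over $\mathbb F_p$. We have $X=W^\top W$, where $W$ is the inclusion matrix of $(q-1)$-sets against $k$-sets. Hence $\alpha(G)\le c(G)\le\binom n{q-1}$. Since $\chi(G)\ge N/\alpha(G)$ and $N=\Theta(n^{q^2-1})$, all three ratios are $\Omega(n^{(q-1)^2})=\Omega(N^{1-2/(q+1)})$.
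\end{proof}

\begin{thebibliography}{BCIM18}

\bibitem[BCIM18]{BCIM}
A.~E. Brouwer, S.~M. Cioab\u{a}, F.~Ihringer, and M.~McGinnis.
\newblock The smallest eigenvalues of Hamming graphs, Johnson graphs and other distance-regular graphs with classical parameters.
\newblock {\em J. Combin. Theory Ser. B}, 133:88--121, 2018.

\bibitem[BC19]{BC}
B.~Bukh and C.~Cox.
\newblock On a fractional version of Haemers' bound.
\newblock {\em IEEE Trans. Inform. Theory}, 65(6):3340--3348, 2019.

\bibitem[Del73]{Del}
P.~Delsarte.
\newblock An algebraic approach to the association schemes of coding theory.
\newblock {\em Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem[FW81]{FW}
P.~Frankl and R.~M. Wilson.
\newblock Intersection theorems with geometric consequences.
\newblock {\em Combinatorica}, 1(4):357--368, 1981.

\bibitem[Hae81]{H}
W.~Haemers.
\newblock An upper bound for the Shannon capacity of a graph.
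\newblock In {\em Algebraic methods in graph theory (Szeged, 1978)}, pages 267--272. North-Holland, 1981.

\bibitem[Lin25]{Linz}
W.~Linz.
\newblock $L$-systems and the Lov\'asz number.
\newblock {\em Combinatorica}, 45(2), Paper No.~12, 2025.
\newblock Numbering refers to arXiv:2402.05818.

\bibitem[Lin26]{Linz26}
W.~Linz.
\newblock Set systems containing no singleton intersection and the Delsarte number.
\newblock {\em Discrete Math. Lett.}, 17:51--56, 2026. arXiv:2604.00418.

\bibitem[Lov79]{L}
L.~Lov\'asz.
\newblock On the Shannon capacity of a graph.
\newblock {\em IEEE Trans. Inform. Theory}, 25(1):1--7, 1979.

\bibitem[Sch79]{Sch79}
A.~Schrijver.
\newblock A comparison of the Delsarte and Lov\'asz bounds.
\newblock {\em IEEE Trans. Inform. Theory}, 25(4):425--429, 1979.

\bibitem[Sch81]{Sch81}
A.~Schrijver.
\newblock Association schemes and the Shannon capacity: Eberlein polynomials and the Erd\H{o}s--Ko--Rado theorem.
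\newblock In {\em Algebraic methods in graph theory (Szeged, 1978)}, pages 671--688. North-Holland, 1981.

\bibitem[Tan12]{T}
H.~Tanaka.
\newblock The Erd\H{o}s--Ko--Rado basis for a Leonard system.
\newblock arXiv:1208.4050, 2012.

\bibitem[Wil84]{W}
R.~M. Wilson.
\newblock The exact bound in the Erd\H{o}s--Ko--Rado theorem.
\newblock {\em Combinatorica}, 4:247--257, 1984.

\end{thebibliography}

\end{document}
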